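# OPTIMAL RATES FOR THE EXTREME VALUE INDEX IN $C[0,1]$ UNDER A KNOWN, VARYING SECOND-ORDER EXPONENT

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent copies of a process in the domain of attraction of a max-stable process in $C[0,1]$, with marginal tails that are generalized Pareto up to a power remainder of known continuous exponent $\rho(t)>0$. We show that the optimal univariate rate $n^{-\rho(t)/(2\rho(t)+1)}$ for the extreme value index $\gamma(t)$ can be beaten at every $t$ that is not a local maximum of $\rho$. If $\rho$ grows like $|t-t_0|^\beta$ away from its minimum point $t_0$, then over sufficiently large classes of processes with $\alpha$-Hölder index and standardized paths, the minimax rate in the supremum norm is $(n(\log n)^{2\alpha/\beta})^{-\rho(t_0)/(2\rho(t_0)+1)}$. The gain at a site can disappear if one does not know on which side $\rho$ is larger.

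*Key words and phrases.* Extreme value index, convergence in $C[0,1]$, minimax lower bound.

## 1. Introduction.

De Haan and Lin (2003) proved that the extreme value index $\gamma(t)$ of a continuous process is estimated consistently, uniformly in $t$, by applying the moment estimator at each site $t$ separately. Einmahl and Lin (2006) added asymptotic normality under stronger conditions, and Drees, de Haan and Turkman (2018) treated discretely observed curves. This work reproduces, uniformly in $t$, the accuracy available in one dimension. The limit of that accuracy is known. If the tail at $t$ is generalized Pareto up to a remainder with exponent $\rho(t)$, the best univariate rate is

$$r_n(t):=n^{-\theta(t)},\qquad \theta(t):=\frac{\rho(t)}{2\rho(t)+1} \tag{1.1}$$

[Hall and Welsh (1984), Drees (1998a)]. We show that in $C[0,1]$ this limit can be passed when $\rho$ varies with $t$, and we prove lower bounds that say how far. The main result is Theorem 2.1.

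Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $C[0,1]$. Throughout, the distribution function $F_t$ of $\xi(t)$ is continuous, and strictly increasing between its endpoints. Put $U_t:=(1/(1-F_t))^{\leftarrow}$ and $\zeta(t):=1/(1-F_t(\xi(t)))$. The domain of attraction condition is that, for suitable positive continuous functions $a_\cdot(n)$,

$$\frac{\max_{i\le n}\xi_i(t)-U_t(n)}{a_t(n)}\to\eta(t)\qquad\text{weakly in }C[0,1], \tag{1.2}$$

where $\eta(t)$ has distribution function $\exp\{-(1+\gamma(t)x)^{-1/\gamma(t)}\}$ and $\gamma$ is continuous. It splits into a dependence part and a marginal part [de Haan and Lin (2001); see Proposition 1.1 of de Haan and Lin (2003)].

PROPOSITION 1.1. *Relation* (1.2) *is equivalent to the following two statements together.*

(i) *There is a measure $\nu$ such that, for every $c>0$, the measures $\nu_s:=sP\{\zeta/s\in\cdot\}$, restricted to $S_c:=\{g\in C[0,1]:g\ge0,\ \|g\|_\infty\ge c\}$, converge weakly as $s\to\infty$ to the finite measure $\nu|_{S_c}$.*

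(ii) *As $s\to\infty$, $(U_t(sx)-U_t(s))/a_t(s)\to(x^{\gamma(t)}-1)/\gamma(t)$ and $a_t(sx)/a_t(s)\to x^{\gamma(t)}$, uniformly in $t$ and locally uniformly in $x>0$.*

Here is the heuristic behind the improvement. An estimator $\hat\gamma_k(t)$ based on $k$ upper order statistics has bias of order $(k/n)^{\rho(t)}$ and random error of order $k^{-1/2}$. By (i), nearly the same curves are extreme at $t$ and at $s=t+h$. For paths with Hölder exponent $\alpha\le1$, one may therefore hope that the two random errors differ by only $h^\alpha k^{-1/2}$. If $\rho(s)>\rho(t)$, a larger number $K$ of order statistics can be used at $s$. The estimator

$$\hat\gamma_k(t)-\hat\gamma_k(s)+\hat\gamma_K(s) \tag{1.3}$$

should then have an error of order

$$h^\alpha k^{-1/2}+(k/n)^{\rho(t)}+r_n(s).$$

The best $k$ turns the first two terms into $(nh^{-2\alpha})^{-\theta(t)}$. The last term is $o(r_n(t))$ once $\rho(s)-\rho(t)$ is large compared with $1/\log n$, and this allows $h\to0$. The difference $\gamma(s)-\gamma(t)$ cancels in (1.3), so it may be far larger than the error. A varying $\rho$ is not unusual: Student marginals with $1/\gamma(t)$ degrees of freedom have $\rho(t)=2\gamma(t)$.

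The closest earlier idea is that of Ahmed and Einmahl (2019). They use a correction of the form (1.3), computed from *additional* observations of a tail dependent variable, to reduce the asymptotic variance of the Hill estimator. Daouia, Padoan and Stupfler (2024) pool samples that have a *common* index. We have neither extra observations nor a common index, and it is the rate that changes. Our estimator iterates (1.3) in the telescoping manner of multilevel Monte Carlo [Heinrich (2001), Giles (2008)]. Our lower bounds use two hypotheses that differ beyond a high threshold, as in Hall and Welsh (1984). The additional task is to hide the difference from an observer of the whole curves.

Only the index is studied here, and $\rho$ is taken as known, as in the univariate minimax theory. Theorem 2.3 shows that some knowledge of $\rho$ is indispensable for the pointwise gain.

## 2. Results.

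Write $X:=\log\zeta$ and $V_t(u):=U_t(e^u)$. Then $X(t)$ is standard exponential and $\xi(t)=V_t(X(t))$. Fix a continuous function $\rho:[0,1]\to(0,\infty)$ and a constant $B\ge1$.

Let $\mathcal P_0=\mathcal P_0(\rho,B)$ be the set of laws that satisfy (1.2) with $\|\gamma\|_\infty\le B$ and the following second-order condition. For each $t$, the function $V_t$ is continuously differentiable on $[B,\infty)$, and for some number $c(t)$,

$$|\log V_t'(u)-c(t)-\gamma(t)u|\le Be^{-\rho(t)u},\qquad u\ge B. \tag{2.1}$$

For $\alpha>0$ put $m:=\lceil\alpha\rceil$ and

$$\|f\|_\alpha:=\sum_{j<m}\|f^{(j)}\|_\infty+\sup_{s\ne t}\frac{|f^{(m-1)}(t)-f^{(m-1)}(s)|}{|t-s|^{\alpha-m+1}},$$

with value $\infty$ if the derivatives do not exist. Let $\mathcal P_\alpha=\mathcal P_\alpha(\rho,B)$ consist of the laws in $\mathcal P_0$ with $\|\gamma\|_\alpha\le B$ and

$$E\big[(1+\|X-X(0)\|_\alpha)^{2m}I\{\max X>u\}\big]\le Be^{-u},\qquad u\ge B. \tag{2.2}$$

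Let $\mathcal P_{\rm an}$ consist of the laws in $\mathcal P_0$ for which $\|f^{(j)}\|_\infty\le B^jj!$ for all $j\ge1$, both for $f=\gamma$ and, almost surely on $\{\max X>B\}$, for $f=X$. None of these classes prescribes a speed for the convergence $\nu_s\to\nu$.

We now define the estimators. Let $\xi_{1,n}(t)\le\dots\le\xi_{n,n}(t)$ be the order statistics at $t$, and put $Q_t(v):=\xi_{n-\lfloor ne^{-v}\rfloor,n}(t)$. Fix a $C^\infty$ probability density $w$ on $\mathbb R$ that vanishes outside $[0,1]$. For $u>0$ set

$$D_u(t):=\int w(x)\{Q_t(u+x+1)-Q_t(u+x)\}\,dx,\qquad G_u(t):=\log\frac{D_{u+1}(t)}{D_u(t)}, \tag{2.3}$$

with $G_u(t):=0$ if either $D$ vanishes. This is a smoothed Pickands estimator based on about $ne^{-u}$ order statistics [cf. Drees (1998b), Segers (2005)].

Fix a site $t_0$ and $\beta>0$, and write $\rho_0:=\rho(t_0)$. We use the growth conditions

$$\rho(t)-\rho_0\le C_\rho|t-t_0|^\beta, \tag{2.4}$$

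$$\rho(t)-\rho_0\ge c_\rho|t-t_0|^\beta, \tag{2.5}$$

with positive constants. Suppose that (2.5) holds on $[t_0,t_0+x_0]\subset[0,1]$, where $x_0>0$. (For an interval to the left of $t_0$, reflect the construction.) Put

$$h:=(\log n)^{-1/\beta},\qquad h_j:=2^jh,\qquad u_j:=\frac{\log(nh^{-2\alpha})}{2\rho_0+1}-j(2\alpha+2)\log2,$$

and let $J$ be the largest integer with $2h_J\le x_0$.

For $1\le j\le J$, let $\Pi_jf$ be the polynomial of degree less than $m$ that agrees with $f$ at the nodes $t_0+h_j(1+i/m)$, $0\le i<m$. Let $\chi_j:[0,1]\to[0,1]$ be continuous, equal to $1$ for $|t-t_0|\le h_j$ and to $0$ for $|t-t_0|\ge2h_j$. With

$$L_0f:=f,\qquad L_jf:=\chi_j\Pi_jf+(1-\chi_j)f\quad(1\le j\le J),\qquad L_{J+1}f:=0,$$

define

$$\tilde\gamma_n:=\sum_{j=0}^J(L_j-L_{j+1})G_{u_j}. \tag{2.6}$$

We call a sequence $\epsilon_n$ a *lower bound at $t_0$ on $\mathcal P$* if, for some $c>0$,

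$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\{|T_n-\gamma(t_0)|\ge c\epsilon_n\}\ge\tfrac14,$$

where $T_n$ ranges over all estimators based on $\xi_1,\dots,\xi_n$. **All lower bounds below are for $B\ge B_0$,** where $B_0$ depends only on $\alpha$ and on the minima and maxima of the exponents involved. The upper bounds hold for every $B$. Estimators may depend on the class.

THEOREM 2.1. *Let $\alpha,\beta>0$ and*

$$R_n:=\big(n(\log n)^{2\alpha/\beta}\big)^{-\rho_0/(2\rho_0+1)}.$$

(i) *If* (2.4) *holds on $[0,1]$, then $R_n$ is a lower bound at $t_0$ on $\mathcal P_\alpha$.*

(ii) *If* (2.4) *holds on $[0,1]$ and the estimators may use the curves only on a fixed finite set of sites, then $r_n(t_0)$ is a lower bound at $t_0$ on $\mathcal P_\alpha$.*

(iii) *If* (2.5) *holds on a nondegenerate interval with endpoint $t_0$, then $\tilde\gamma_n(t_0)-\gamma(t_0)=O_P(R_n)$ uniformly on $\mathcal P_\alpha$.*

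(iv) *If* (2.5) *holds on $[0,1]$, then $\sup_t|\tilde\gamma_n(t)-\gamma(t)|=O_P(R_n)$ uniformly on $\mathcal P_\alpha$.*

Thus $R_n$ is the minimax rate in the supremum norm when (2.4) and (2.5) both hold on $[0,1]$. The whole function is then estimated faster than its value at the worst site can be from the sample at that site. Part (ii) covers the index estimators of de Haan and Lin (2003) with any $k$, deterministic or selected from the data at the site in question.

The next theorem needs no growth condition. We call $t_0$ a local maximum of $\rho$ if $\rho\le\rho_0$ in a neighborhood of $t_0$.

THEOREM 2.2. (i) *If $t_0$ is a local maximum of $\rho$, then $r_n(t_0)$ is a lower bound at $t_0$ on $\mathcal P_\alpha$, for every $\alpha>0$.*

(ii) *If $t_0$ is not a local maximum, there is an estimator of $\gamma(t_0)$ whose error is $o_P(r_n(t_0))$ under every law in $\mathcal P_0$, and uniformly so on each $\mathcal P_\alpha$, $\alpha>0$.*

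(iii) *If $t_0$ is not a local maximum, there are $q>0$ and an estimator of $\gamma(t_0)$ whose error is $O_P(n^{-q}r_n(t_0))$ uniformly on $\mathcal P_{\rm an}$.*

(iv) *Let $\alpha>0$. If the set where $\rho$ is minimal has empty interior, there is an estimator of $\gamma$ whose error in the supremum norm is $o_P(\max_tr_n(t))$ uniformly on $\mathcal P_\alpha$. Otherwise, for $B\ge B_0$, there is none.*

We do not determine the best $q$ in (iii). Our last result shows that smoothness of $\gamma$ alone gives no uniform gain, and that one has to know where the better sites are.

THEOREM 2.3. *Let $\alpha>0$.*

(i) *If $\rho$ is Lipschitz, then $r_n(t_0)$ is a lower bound at $t_0$ on the set of laws in $\mathcal P_0$ with $\|\gamma\|_\alpha\le B$.*

(ii) *Let $\rho_1,\rho_2$ be positive Lipschitz functions with common value $\rho_0$ at $t_0$. Suppose that $\rho_1\le\rho_0$ on $[0,t_0]$ and $\rho_2\le\rho_0$ on $[t_0,1]$. Then $n^{-\rho_0/(2\rho_0+1)}$ is a lower bound at $t_0$ on $\mathcal P_\alpha(\rho_1,B)\cup\mathcal P_\alpha(\rho_2,B)$.*

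REMARK 2.4. Let $\rho$ be $C^2$ with only nondegenerate critical points, and let $B\ge B_0$. Then the minimax rate on $\mathcal P_\alpha$ is determined at every interior site. It is $R_n$ with $\beta=1$ where $\rho'\neq0$, and $R_n$ with $\beta=2$ at local minima. At local maxima it is $r_n(t_0)$, which is attained by (3.9) below.

REMARK 2.5. For an example, let $W$ be standard exponential and let $\Gamma$ be an independent stationary Gaussian process with $\|\Gamma\|_\alpha<\infty$ almost surely. Put $X=\Lambda(W+\Gamma)$, where $\Lambda(y)=-\log P\{W+\Gamma(0)>y\}$. The limiting dependence is of Brown–Resnick type. The derivatives of $\Lambda$ are bounded and $\Lambda(y)-\max(y,0)$ is bounded above, so Fernique's theorem gives (2.2) for large $B$. The Burr marginals $U_t(s)=(s^{\rho(t)}-1)^{\gamma(t)/\rho(t)}$, with $\gamma>0$, satisfy (2.1).

## 3. Proofs.

We begin with three lemmas for the upper bounds and two for the lower bounds. Constants $C,c>0$ may change from line to line. They depend neither on $n$ nor on the law within the class considered.

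Let $X_i$ be the standardized version of $\xi_i$, and put

$$p_t(v):=\frac1n\sum_{i=1}^nI\{X_i(t)>v\},\qquad \sigma_{u,t}(y):=e^{u+y}p_t(u+y)-1,\qquad M_u(t):=\sup_{-1\le y\le4}|\sigma_{u,t}(y)|.$$

Let $w_0(x):=w(x-1)-w(x)$, $w_1(x):=w_0(x-1)$ and $H_\gamma(x):=\int_0^xe^{\gamma y}dy$. For a number $\gamma$ define

$$d_i(\gamma):=\int w_iH_\gamma=e^{i\gamma}H_\gamma(1)\int w(x)e^{\gamma x}dx,\qquad i=0,1,$$

$$\ell(\gamma,x):=e^{\gamma x}\Big\{\frac{w_1(x)}{d_1(\gamma)}-\frac{w_0(x)}{d_0(\gamma)}\Big\},\qquad \psi(\gamma,z):=\int_{-\infty}^z\ell(\gamma,y)e^y\,dy.$$

The function $\psi$ vanishes for $z\le0$ and does not depend on $z$ for $z\ge3$. For $|\gamma|\le B$ it is bounded uniformly in $w$. With $f_{i,u}(t):=\psi(\gamma(t),X_i(t)-u)$, set

$$N_u(t):=\frac{e^u}n\sum_{i=1}^n\{f_{i,u}(t)-Ef_{i,u}(t)\}=\int\ell(\gamma(t),y)\sigma_{u,t}(y)\,dy.$$

Then

$$EN_u(t)^2\le Ce^u/n. \tag{3.1}$$

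Write $A_u:=G_u-\gamma-N_u$ for the remainder.

LEMMA 3.1. *There are $C_*,c_*>0$, depending only on $B$ and $\rho$, such that for every law in $\mathcal P_0$ and all $u\ge C_*$,*

$$|A_u(t)|\le C_*\big\{e^{-\rho(t)u}+\|w'\|_\infty M_u(t)^2\big\}\qquad\text{on }\{M_u(t)\le c_*\}.$$

*It suffices here that $w$ is $C^1$.*

PROOF. Drop $t$ from the notation, write $\sigma=\sigma_{u,t}$ and $M=M_u(t)\le1/4$, and put $\tau:=\log(1+\sigma)$. Thus $|\tau|\le4M/3$. For $0\le x\le3$ define $\omega(x)$ by

$$X_{n-\lfloor ne^{-u-x}\rfloor,n}=u+x+\omega(x).$$

This order statistic exceeds $u+y$ if and only if $p(u+y)>e^{-u-x}$. Hence, for $-1\le y\le4$,

$$x+\omega(x)>y\iff x>y-\tau(y). \tag{3.2}$$

Taking $y=x\pm2M$ gives $|\omega|\le2M$.

By (2.1), uniformly for $-1\le y\le4$,

$$e^{-c(t)-\gamma u}\{V(u+y)-V(u)\}=H_\gamma(y)+O(e^{-\rho u}).$$

Now $D_{u+i}=\int w_i(x)V(u+x+\omega(x))\,dx$, while $\int w_i=0$ and $\int|w_i|=2$. Therefore

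$$e^{-c(t)-\gamma u}D_{u+i}=d_i(\gamma)+\int w_i(x)e^{\gamma x}\omega(x)\,dx+O(M^2+e^{-\rho u}).$$

The $d_i(\gamma)$ are bounded away from zero uniformly in $w$, and $d_1/d_0=e^\gamma$. For small $M$ and large $u$ we may take logarithms, and get

$$G_u=\gamma+\int\ell(\gamma,x)\omega(x)\,dx+O(M^2+e^{-\rho u}).$$

By (3.2), $\omega(x)=\int_{-1}^4[I\{x>y-\tau(y)\}-I\{x>y\}]\,dy$. Fubini's theorem gives

$$\int\ell(\gamma,x)\omega(x)\,dx=\int_{-1}^4\int_{y-\tau(y)}^y\ell(\gamma,x)\,dx\,dy=N_u+O(\|w'\|_\infty M^2).$$

In the last step we used $\tau=\sigma+O(M^2)$ and $|\ell|+|\partial_x\ell|\le C\|w'\|_\infty$. Since $\|w'\|_\infty\ge\|w\|_\infty\ge1$, the lemma follows. □

LEMMA 3.2. *Let $u\ge B+2$ and $ne^{-u}\ge\log n$. For every $t$,*

$$P\{M_u(t)^2>Ce^un^{-1}\log n\}\le C/n.$$

*On $\mathcal P_\alpha$, $\alpha>0$, the same holds with $\sup_tM_u(t)$ in place of $M_u(t)$.*

PROOF. For $v\in[u-2,u+5]$, the variable $np_t(v)$ is binomial with mean $ne^{-v}$. By Bernstein's inequality, for $x\ge1$,

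$$P\big\{|e^vp_t(v)-1|>x(e^un^{-1}\log n)^{1/2}\big\}\le2n^{-cx}.$$

Apply this with a large fixed $x$ on a grid of $v$ with mesh $1/n$. Monotonicity of $p_t$ then gives the first claim.

By (2.2) and Markov's inequality, outside an event of probability $C/n$, every $X_i$ with $\max X_i>u-2$ satisfies $\|X_i-X_i(0)\|_\alpha\le n$. In that case

$$p_s(v+1/n)\le p_t(v)\le p_s(v-1/n)\qquad\text{if }|t-s|\le n^{-2/(\alpha\wedge1)},\ v\ge u-1.$$

So polynomially many pairs $(s,v)$ suffice, and the same union bound applies. □

We use the following maximal inequality. If $g_1,\dots,g_n$ are i.i.d. random functions on an interval of length at most $4$, and $0<\alpha'\le1$, then

$$E\Big\|\sum_{i=1}^n(g_i-Eg_i)\Big\|_\infty\le C_{\alpha'}\big(nE\|g_1\|_{\alpha'}^2\big)^{1/2}. \tag{3.3}$$

Indeed, after symmetrization the sum is conditionally sub-Gaussian for the metric $(\sum\|g_i\|_{\alpha'}^2)^{1/2}|t-s|^{\alpha'}$, and the entropy bound applies. See van der Vaart and Wellner (1996), Lemma 2.3.1 and Corollary 2.2.8. The argument goes back to Jain and Marcus (1975).

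LEMMA 3.3. *On $\mathcal P_\alpha$, $\alpha>0$, we have for $u\ge B$*

$$E\|f_{1,u}\|_\alpha^2\le Ce^{-u}, \tag{3.4}$$

*and, for the operators in* (2.6),

$$E\|N_u-L_jN_u\|_\infty\le Ch_j^\alpha(e^u/n)^{1/2},\qquad0\le j\le J+1. \tag{3.5}$$

PROOF. Each partial derivative of $\psi$ is bounded on $[-B,B]\times\mathbb R$. The chain rule gives

$$\|f_{1,u}\|_\alpha\le C(1+\|X_1-X_1(0)\|_\alpha)^m\,I\{\max X_1>u\},$$

so (3.4) follows from (2.2).

Inequality (3.5) is trivial for $j=0$. For $j=J+1$ it follows from (3.3) and (3.4), because $h_{J+1}>x_0/2$.

Let $1\le j\le J$. The difference $f-\Pi_jf$ does not change if we subtract from $f$ its Taylor polynomial of degree $m-1$ at $t_0$. After this subtraction, the function $x\mapsto f(t_0+h_jx)$, on the part of $[-2,2]$ where it is defined, has $\|\cdot\|_{\alpha\wedge1}$-norm at most $Ch_j^\alpha\|f\|_\alpha$. The same is then true of $x\mapsto\Pi_jf(t_0+h_jx)$, since the nodes are fixed on this scale. Apply (3.3) to $g_i(x)=(f_{i,u}-\Pi_jf_{i,u})(t_0+h_jx)$ and note that $f-L_jf=\chi_j(f-\Pi_jf)$. □

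Next we construct the processes for the lower bounds. Let $W$ be standard exponential and let $Z$ be independent of $W$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Fix a $C^\infty$ function $\kappa$ with $0\le\kappa'\le1$, $\kappa(x)=0$ for $x\le0$, and $\kappa(x)=x-\frac12$ for $x\ge1$.

LEMMA 3.4. *Let $u\ge0$, and let $a,\varepsilon\in C[0,1]$ be bounded in absolute value by $1/2$, with*

$$|\varepsilon(t)|\le e^{-\rho(t)u}\qquad\text{for all }t. \tag{3.6}$$

*For $B\ge B_0$, the law $P_{a,\varepsilon}$ of*

$$\xi(t)=\exp\{W+a(t)Z+\varepsilon(t)\kappa(W-u)\}$$

*belongs to $\mathcal P_0$ and has index $\gamma=1+\varepsilon$. If also $\|a\|_\alpha\le1$ and $\|\varepsilon\|_\alpha\le1$, it belongs to $\mathcal P_\alpha$.*

PROOF. *The marginals.* Put $Y:=\log\xi$. The distribution function of $Y(t)$ is continuous, and strictly increasing between its endpoints. Also

$$(W-1)/2\le Y(t)\le(3W+1)/2. \tag{3.7}$$

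For numbers $a,\varepsilon\in[-\frac12,\frac12]$, let $T_\varepsilon(x):=x+\varepsilon\kappa(x)$, $\Phi(a):=\log Ee^{aZ}$ and

$$\lambda(x,a,\varepsilon):=-\log E\exp\{-T_\varepsilon^{-1}(x-aZ)\}.$$

Since $Y(t)-u=T_{\varepsilon(t)}(W-u)+a(t)Z$, conditioning on $Z$ gives

$$-\log P\{Y(t)>y\}=u+\lambda(y-u,a(t),\varepsilon(t)),\qquad y\ge\tfrac12.$$

The function $\lambda$ is $C^\infty$, does not depend on $u$, and satisfies $\frac23\le\partial_x\lambda\le2$. Moreover,

$$\lambda(x,a,\varepsilon)=\begin{cases}x-\Phi(a),&x\le-\frac12\text{ or }\varepsilon=0,\\[1ex] \dfrac{x+\varepsilon/2}{1+\varepsilon}-\Phi\Big(\dfrac a{1+\varepsilon}\Big),&x\ge2.\end{cases}$$

Its inverse $\mu$ in the variable $x$ is therefore $C^\infty$. For an absolute constant $x_1$, it is affine in $x$ on $(-\infty,-x_1]$ and on $[x_1,\infty)$, with slopes $1$ and $1+\varepsilon$ respectively.

By (3.7), $P\{Y(t)>\frac12\}\ge e^{-2}$. So for $v\ge2$ we have $\log V_t(v)=u+\mu(v-u,a(t),\varepsilon(t))$. Let $b$ be $\mu+\log\partial_x\mu$ minus the affine function of $x$ with which it agrees on $[x_1,\infty)$. Then

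$$\log V_t'(v)=c(t)+(1+\varepsilon(t))v+b(v-u,a(t),\varepsilon(t)).$$

The function $b$ is smooth, vanishes if $x\ge x_1$ or $\varepsilon=0$, and is affine in $x$ for $x\le-x_1$. Hence

$$|b(x,a,\varepsilon)|\le C|\varepsilon|(1+|x|)I\{x\le x_1\}.$$

With $x=v-u$, condition (3.6) reads $|\varepsilon(t)|\le e^{-\rho(t)v}e^{\rho(t)x}$. Since $(1+|x|)e^{\rho(t)x}$ is bounded for $x\le x_1$, we obtain (2.1).

*The standardized process.* By (3.7), $\max X\le8$ on $\{W\le2\}$. On $\{W>2\}$ we have $Y>\frac12$ everywhere, so

$$X(t)=W+K(W-u,Z,a(t),\varepsilon(t)),\qquad K(x,z,a,\varepsilon):=\lambda(T_\varepsilon(x)+az,a,\varepsilon)-x.$$

The smooth function $K$ equals $az-\Phi(a)$ for $x\le-1$, and $az/(1+\varepsilon)-\Phi(a/(1+\varepsilon))$ for $x\ge5$. So $K$ and each of its partial derivatives are bounded. On $\{W>2\}$ this gives $\max X\le W+C$. If $\|a\|_\alpha,\|\varepsilon\|_\alpha\le1$, it also gives $\|X-X(0)\|_\alpha\le C$, and (2.2) follows.

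*The domain of attraction.* On $\{W>u+5\}$, the process $\zeta$ is $e^W$ times a bounded continuous process that depends only on $Z$. On the complement, $\zeta$ is bounded. Hence $\nu_s|_{S_c}$ does not depend on $s$ for large $s$. Also, beyond a level that is the same for all $t$, $U_t(s)$ equals $s^{1+\varepsilon(t)}$ times a positive continuous function of $t$. Proposition 1.1 now gives (1.2). □

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is at most the Kullback–Leibler divergence, and it does not increase under a common Markov kernel. If $n\,\mathrm{Hel}^2(P,P')\le\frac14$, the $n$-fold products are within $\frac12$ in total variation. In that case, under one of the two laws, any estimator of a real parameter errs by at least half the difference of its two values with probability at least $\frac14$ [Tsybakov (2009), Chapter 2].

LEMMA 3.5. *Let $\delta=c(e^u/n)^{1/2}$ with $c\le\frac15$. Suppose that $\varepsilon=\delta a$ at all sites used by an estimator $T_n$. Then $P\{|T_n-\gamma(t_0)|\ge|\varepsilon(t_0)|/2\}\ge\frac14$ for $P=P_{a,0}$ or for $P=P_{a,\varepsilon}$.*

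PROOF. The square root of the density of $Z$ is absolutely continuous, and its derivative has squared $L^2$-norm $\pi^2/4$. So for functions $g_1,g_2$, the laws of $(W,Z+g_1(W))$ and $(W,Z+g_2(W))$ satisfy

$$\mathrm{Hel}^2\le\frac{\pi^2}4E\{g_1(W)-g_2(W)\}^2. \tag{3.8}$$

At the sites used, the two processes are the same function of $(W,Z)$ and of $(W,Z+\delta\kappa(W-u))$, respectively. As $E\kappa(W-u)^2\le2e^{-u}$, we get $n\,\mathrm{Hel}^2\le5n\delta^2e^{-u}\le\frac15$. □

In the remaining proofs, $r:=r_n(t_0)$ and $u^*:=(\log n)/(2\rho_0+1)$, so that

$$r=e^{-\rho_0u^*}=(e^{u^*}/n)^{1/2}.$$

We fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and support in $[-1,1]$. The sample size $n$ is taken large.

Lemmas 3.1 and 3.2 are applied only at levels between $c\log n$ and $(1-c)\log n$, where their conditions on $u$ hold and the bound on $M_u$ tends to zero. Together with (3.1), they show in particular that, uniformly in $t$ and on $\mathcal P_0$,

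$$G_{(\log n)/(2\rho(t)+1)}(t)-\gamma(t)=O_P(r_n(t)). \tag{3.9}$$

PROOF OF THEOREM 2.1. The definitions give

$$R_n=e^{-\rho_0u_0},\qquad h_j^\alpha(e^{u_j}/n)^{1/2}=2^{-j}R_n. \tag{3.10}$$

(i) Take $u=u_0$ and $a(t)=c_1h^\alpha\varphi((t-t_0)/h)$, with $c_1$ so small that $\|a\|_\alpha\le\frac12$. Let $\varepsilon=\delta a$, with $\delta$ as in Lemma 3.5. By (3.10), $0\le\varepsilon\le\varepsilon(t_0)=cc_1R_n$.

On the support of $\varepsilon$, (2.4) gives $\rho\le\rho_0+C_\rho/\log n$. Since $u\le\log n$, it follows that $e^{-\rho(t)u}\ge e^{-C_\rho}R_n$ there. Thus (3.6) holds for small $c$, and Lemmas 3.4 and 3.5 give the claim.

(ii) Take $u=u^*$. Let $a$ be a fixed smooth function with $\|a\|_\alpha\le\frac12$ and $a(t_0)>0$ that vanishes at all observed sites other than $t_0$. Put $\varepsilon(t)=\delta a(t_0)\varphi((t-t_0)/h)$, where $\delta=cr$. Then $\|\varepsilon\|_\alpha\to0$, and (3.6) holds as in (i). Eventually $\varepsilon=\delta a$ at all observed sites, so the same two lemmas apply.

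(iii) and (iv). The operators $L_j-L_{j+1}$ sum to the identity. Hence

$$\tilde\gamma_n-\gamma=\sum_{j=0}^J(L_j-L_{j+1})N_{u_j}+\sum_{j=0}^J(L_j-L_{j+1})A_{u_j}. \tag{3.11}$$

By (3.5) and (3.10), the expected supremum norm of the first sum is at most $C\sum_j2^{-j}R_n\le CR_n$.

Since $J=O(\log\log n)$, all $u_j$ are $u^*+O(\log\log n)$. By Lemmas 3.1 and 3.2, outside an event of probability $C(J+1)/n$,

$$|A_{u_j}(s)|\le C\big\{e^{-\rho(s)u_j}+e^{u_j}n^{-1}\log n\big\}\qquad\text{for all }s\text{ and }j.$$

The value $(L_j-L_{j+1})f(t)$ is a linear combination of values $f(s)$, with a bounded sum of absolute coefficients. For $j\ge1$, only sites with $|s-t_0|\ge h_j$ occur. For $t=t_0$, only sites in $[t_0,t_0+x_0]$ occur. Therefore (2.5) applies to every site that occurs, for $t=t_0$ in case (iii) and for all $t$ in case (iv). At these sites $\rho(s)\ge\rho_0+c_\rho(2^{j\beta}-1)/\log n$, whence

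$$e^{-\rho(s)u_j}\le R_n\exp\{Cj-c(2^{j\beta}-1)\}.$$

The sum of these bounds over $j$ is $O(R_n)$. Finally,

$$\sum_je^{u_j}n^{-1}\log n\le CR_n^2h^{-2\alpha}\log n=o(R_n).$$

So the second sum in (3.11) is also $O_P(R_n)$. □

PROOF OF THEOREM 2.2. (i) Let $a$ be a fixed smooth function with $\|a\|_\alpha\le\frac12$ and $a(t_0)>0$, supported where $\rho\le\rho_0$. Take $u=u^*$ and $\varepsilon=\delta a$ with $\delta=r/5$. Then (3.6) holds, and Lemmas 3.4 and 3.5 apply.

(ii) There are sites $s_n\to t_0$ with $(\rho(s_n)-\rho_0)\log n\to\infty$. Then $r_n(s_n)=o(r)$, so (3.9) provides an estimator of $\gamma(s_n)$ with error $o_P(r)$. It remains to estimate $\Delta:=\gamma(t_0)-\gamma(s_n)$. Put

$$\Delta_j:=G_{u^*+j}(t_0)-G_{u^*+j}(s_n),\qquad j=0,1,\dots.$$

Fix $j$ and let $v=u^*+j$. The function $(\gamma,z)\mapsto\psi(\gamma,\log z)$ is bounded and Lipschitz for $|\gamma|\le B$, and vanishes for $z\le1$. Hence

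$$ne^{-v}E\{N_v(t_0)-N_v(s_n)\}^2\le C\int_{S_1}\big\{\Delta^2+1\wedge(g(t_0)-g(s_n))^2\big\}\,\nu_{e^v}(dg). \tag{3.12}$$

For $d>0$, the map $g\mapsto1\wedge\sup_{|s-t_0|\le d}(g(s)-g(t_0))^2$ is bounded and continuous. Its integral with respect to $\nu|_{S_1}$ tends to $0$ as $d\downarrow0$. By Proposition 1.1(i) and the continuity of $\gamma$, the right side of (3.12) tends to $0$. On $\mathcal P_\alpha$, the left side is at most $C|s_n-t_0|^{2(\alpha\wedge1)}$ by (3.4). Lemmas 3.1 and 3.2 now give, for each fixed $j$,

$$|\Delta_j-\Delta|\le2C_*e^{-\rho_0j}r+o_P(r), \tag{3.13}$$

under every law in $\mathcal P_0$ and uniformly on $\mathcal P_\alpha$.

We select $j$ by the method of Lepskii (1990). Let $\hat\jmath$ be the largest $j\le\log n$ such that

$$|\Delta_j-\Delta_i|\le5C_*e^{-\rho_0i}r\qquad\text{for all }i\le j.$$

By (3.13), each fixed $j$ passes this test with probability tending to $1$. In that case $\hat\jmath\ge j$, and

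$$|\Delta_{\hat\jmath}-\Delta|\le|\Delta_{\hat\jmath}-\Delta_j|+|\Delta_j-\Delta|\le7C_*e^{-\rho_0j}r+o_P(r).$$

As $j$ is arbitrary, $\Delta_{\hat\jmath}-\Delta=o_P(r)$.

(iii) In this part $m:=\lceil c_0\log n\rceil$, with $c_0>0$ chosen at the end. We let $w$ be the density of a sum of $m+2$ independent uniform variables on $[0,1/(m+2)]$, a standard device for analytic estimates [cf. Hörmander (1990), Section 1.3]. Then $w$ is $C^m$ and $\|w^{(j)}\|_\infty\le(2m+4)^{j+1}$ for $j\le m$.

Consider complex $\gamma$ with $|\mathrm{Re}\,\gamma|\le B+1$ and $|\mathrm{Im}\,\gamma|\le1$. For $0\le x\le1$ we have $\mathrm{Re}\,e^{\gamma x}\ge e^{-B-1}\cos1$, so the $|d_i(\gamma)|$ are bounded away from zero. Thus $\psi$ is holomorphic in $\gamma$ on this set, and $|\partial_z^j\psi|\le C(Cm)^j$ for $0\le j\le m$.

Let $u\ge B$, suppose that $\max X_1>u$, and fix $t$. For complex $|z|\le1/(2B)$, the Taylor series of $\gamma(t+z)$ and $X_1(t+z)$ converge and stay within distance $1$ of their values at $z=0$. Hence

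$$z\mapsto\sum_{j=0}^m\frac{\{X_1(t+z)-X_1(t)\}^j}{j!}\,(\partial_2^j\psi)\big(\gamma(t+z),X_1(t)-u\big),$$

where $\partial_2$ differentiates in the second argument, is holomorphic on this disc and bounded by $Ce^{Cm}$. For real $z\to0$ it differs from $f_{1,u}(t+z)$ by $O(|z|^{m+1})$. Cauchy's inequality gives a constant $C_1$, depending only on $B$, such that

$$\|f_{1,u}^{(m)}\|_\infty\le m!\,C_1^m\,I\{\max X_1>u\}. \tag{3.14}$$

Also $P\{\max X_1>u\}\le P\{X_1(0)>u-B\}=e^{B-u}$.

Choose a nondegenerate closed interval $\mathcal I\subset[0,1]$, all of whose points are within $1/(2C_1)$ of $t_0$, on which $\rho\ge\bar\rho$ for some $\bar\rho>\rho_0$. Let $\Pi$ be polynomial interpolation at $m$ equally spaced nodes spanning $\mathcal I$. The absolute Lagrange weights at $t_0$ sum to at most

$$\frac{(2m/|\mathcal I|)^{m-1}}{(m-1)!}\le C_2^m,\qquad C_2:=2e/|\mathcal I|.$$

By (3.14) and the remainder formula for interpolation,

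$$|(f_{1,u}-\Pi f_{1,u})(t_0)|\le2^{-m}I\{\max X_1>u\}.$$

Take $u=u^*+m$ and $\bar u=(\log n)/(2\bar\rho+1)$, and estimate $\gamma(t_0)$ by $(G_u-\Pi G_u+\Pi G_{\bar u})(t_0)$. By (3.1) and Lemmas 3.1 and 3.2, applied at $t_0$ and at the nodes, the error is

$$O_P\Big(2^{-m}e^{m/2}r+e^{-\rho_0m}r+C_2^mn^{-\bar\rho/(2\bar\rho+1)}+C_2^mm^2e^mr^2\log n\Big).$$

The first term bounds $(N_u-\Pi N_u)(t_0)$, and the second the bias at $t_0$. The third bounds $\Pi N_{\bar u}(t_0)$ and the biases at the nodes. The fourth bounds the quadratic remainders. Since $\sqrt e<2$ and $\bar\rho>\rho_0$, for small enough $c_0$ all four terms are $O(n^{-q}r)$ with some $q>0$.

(iv) An interior point of the set where $\rho$ is minimal is a local maximum, so the negative statement follows from (i).

Suppose now that the interior is empty. Let $t_0$ be a minimum point, so that $r=\max_tr_n(t)$, and put $\alpha':=\alpha\wedge1$. For a fixed $j$, choose $d\in(0,1)$ with $d^{\alpha'/2}e^{j/2}\le e^{-\rho_0j}$. Choose finitely many nodes with $\rho>\rho_0$ that cut $[0,1]$ into pieces of length at most $d$. Let $\Pi$ be piecewise linear interpolation at these nodes, extended by constants at the ends.

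We have $\|f-\Pi f\|_\infty\le d^{\alpha'}\|f\|_\alpha$ and $\|f-\Pi f\|_{\alpha'}\le C\|f\|_\alpha$. Hence $\|f-\Pi f\|_{\alpha'/2}\le Cd^{\alpha'/2}\|f\|_\alpha$. For $v=u^*+j$, (3.3) and (3.4) give

$$E\|N_v-\Pi N_v\|_\infty\le Ce^{-\rho_0j}r,$$

with $C$ independent of $j$.

Estimate $\gamma$ by $G_v-\Pi G_v$ plus the interpolant of the estimators (3.9) at the nodes. Uniformly on $\mathcal P_\alpha$, the error in the supremum norm is at most

$$\|N_v-\Pi N_v\|_\infty+2C_*e^{-\rho_0j}r+o_P(r).$$

Letting $j=j_n\to\infty$ slowly enough completes the proof. □

PROOF OF THEOREM 2.3. Take $u=u^*$, $h=1/\log n$ and $\delta=cr$, with $c$ small.

(i) Let $a(t)=\frac12\varphi((t-t_0)/h)$ and $\varepsilon=\delta a$. Then $\|\varepsilon\|_\alpha\to0$, and (3.6) holds as in the proof of Theorem 2.1(i). Apply the first part of Lemma 3.4, and Lemma 3.5.

(ii) Let $g(t)=g_0((t-t_0)/h)$, where $g_0:\mathbb R\to[0,1]$ is $C^\infty$, equals $1$ on $(-\infty,-1]$ and vanishes on $[1,\infty)$. Put $a=a_0g$, where $a_0=c_1h^\alpha$ and $c_1$ is so small that $\|a\|_\alpha\le\frac12$. Let

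$$\varepsilon_1=\delta g,\qquad\varepsilon_2=\delta(g-1).$$

On the support of $\varepsilon_i$ we have $\rho_i\le\rho_0+C/\log n$. By Lemma 3.4, $P_{a,\varepsilon_i}\in\mathcal P_\alpha(\rho_i,B)$ for $i=1,2$. The two indices differ by $\delta$ at $t_0$.

Put $W':=W-\delta\kappa(W-u)$, a strictly increasing function of $W$, and $k(x):=\delta\kappa(x-u)/a_0$. The two processes are the images under $(x,z)\mapsto\exp\{x+a(\cdot)z\}$ of

$$(W,\,Z+k(W))\qquad\text{and}\qquad(W',\,Z+k(W)).$$

We compare both pairs with $(W',Z+k(W'))$.

For the first pair, $\mathrm{Hel}^2$ is at most the Kullback–Leibler divergence of the law of $W'$ from that of $W$. Integration by parts gives $E\kappa(W-u)=E\kappa'(W-u)$, so this divergence is

$$E\big\{-\delta\kappa'(W-u)-\log(1-\delta\kappa'(W-u))\big\}\le\delta^2e^{-u}.$$

For the second pair, $\delta\le a_0$ eventually, so

$$|k(W)-k(W')|\le\delta^2\kappa(W-u)/a_0\le\delta\kappa(W-u).$$

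Since $W\mapsto W'$ is a bijection, (3.8) gives $\mathrm{Hel}^2\le5\delta^2e^{-u}$.

By the triangle inequality,

$$n\,\mathrm{Hel}^2(P_{a,\varepsilon_1},P_{a,\varepsilon_2})\le(1+\sqrt5)^2c^2\le\tfrac14$$

for small $c$. Hence, under one of the two laws, every estimator errs by at least $\delta/2$ with probability at least $\frac14$. □
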